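\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\st}{st}

\title{Sharp Error Bounds for\\Non-Homeomorphic Auto-Encoding of Rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An encoder to the rotation group $SO(3)$ usually consists of a continuous network with $m$ outputs, followed by a designed function that may be discontinuous. For $m\le4$ no such encoder is a homeomorphism. We determine exactly how close to one it can come. Over all networks and all designed functions, the least worst-case angular error is $180^\circ$ for $m\le2$, the tetrahedral angle $\arccos(-1/3)\approx109.47^\circ$ for $m=3$, and $90^\circ$ for $m=4$. The last two values are attained by codes that are linear in the rotation matrix, and also by encoders that are exact outside a set of arbitrarily small measure. As a consequence we obtain the optimal error for the intermediate spaces of the exponential, quaternion and axis-angle architectures.
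\end{abstract}

\section{Introduction}

A set of images of a rigid object in varying orientations forms a copy of the manifold $SO(3)$ in a high dimensional space. Ideally an encoder recovers this manifold homeomorphically. Since the outputs of a network are real numbers, it does so in two steps: the network computes a code in $\R^m$, and a designed function turns the code into a rotation.

\citet{dehaan} showed that the designed function of a homeomorphic encoder has to be discontinuous, and that the manifold has to embed in the space of codes. On such grounds they rejected three of the four architectures of \citet{falorsi}. \citet{zhou} observed that at least five outputs are needed, since $SO(3)$ does not embed in $\R^4$. These arguments exclude an error of zero. A trained network never has zero error, however, so one would like to know whether a rejected architecture misses by one degree or by a hundred.

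Partial answers are known when the second step is continuous. \citet{xiang} proved that the standard conversions from quaternions and from Euler angles force an error of $180^\circ$. \citet{kvalheim} bounded the error of a continuous Auto-Encoder from below by the reach of the data manifold, and \citet[Theorem 4]{melodia} give this bound whenever the data has homology in a degree at least $m$. For $SO(3)$ that requires $m\le3$.

When the second step is arbitrary, the question is how large a ball is needed to hold all rotations that share a code. By a theorem of \citet{hopf44}, a continuous map from a closed Riemannian $n$-manifold to $\R^n$ identifies the ends of some geodesic of any prescribed length. This gives a lower bound of $90^\circ$ for $m=3$, the best earlier bound we know of. No argument that uses only two points with the same code can give more, since any two rotations are within $90^\circ$ of their midpoint. The extension of Hopf's theorem to larger $m$ by \citet[Theorem 4.3]{akv} needs a non-zero dual Stiefel--Whitney class of positive degree, which $SO(3)$ lacks.

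We find the optimal error for every $m$. The main new result is the lower bound for $m=3$. Its proof records, for all rotations with a common code, the signs of their inner products with the nearby outputs. A parity argument forces one of two configurations of signs, and each of them costs an error of at least $\arccos(-1/3)$.

\section{A narrow encoder is far from homeomorphic}

Let $\M:=SO(3)=\R P^3$. We write $[q]$ for the rotation given by the unit quaternions $\pm q\in\R^4$. The angle between two rotations is
\[
d([q],[q'])=2\arccos|\ip{q}{q'}|\in[0,\pi].
\]
The data is a subset $\X'\subseteq\X:=\R^n$ homeomorphic to $\M$. An \emph{encoder with $m$ outputs} is a composition $\psi=\phi\circ\xi$, where $\xi:\X\to\R^m$ is continuous and $\phi:\R^m\to\M$ is any function at all.

Fix a homeomorphism $\X'\to\M$ that the encoder should approximate, and use it to identify the two spaces. By the Tietze extension theorem, the restriction of $\xi$ can be any continuous map $\M\to\R^m$, so from now on $\xi$ denotes such a map. The \emph{error} at $p\in\M$ is $d(p,\psi(p))$.

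\begin{thm}\label{thm:main}
Let
\[
\theta_1=\theta_2=\pi,\qquad \theta_3=\arccos\left(-\tfrac13\right),\qquad \theta_4=\frac{\pi}{2},\qquad \theta_m=0\quad(m\ge5).
\]
\begin{enumerate}
\item[(a)] Every encoder with $m$ outputs has error at least $\theta_m$ at some point.
\item[(b)] Some encoder with $m$ outputs has error at most $\theta_m$ at every point.
\item[(c)] For $m=4$ the encoder in (b) can have error zero almost everywhere. For $m=3$ and any $\varepsilon>0$, it can have error zero outside a set of Haar measure less than $\varepsilon$.
\end{enumerate}
\end{thm}

Parts (b) and (c) are proved in Section \ref{sec:existence}, and part (a) in Section \ref{sec:constraints}. Note that $\theta_3=2\arccos(1/\sqrt3)$ and $\theta_4=2\arccos(1/\sqrt2)$. As the identification of $\X'$ with $\M$ was arbitrary, the theorem also covers unsupervised learning, where any homeomorphism is acceptable.

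\begin{cor}
In the uniform metric on maps $\X'\to\M$, the distance from the set of encoders with $m$ outputs to the set of homeomorphisms is exactly $\theta_m$.
\end{cor}

\section{Existence of optimal encoders}\label{sec:existence}

For $m\le2$ there is nothing to construct. For $m\ge5$ we use the classical embedding \citep{hopf40,zhou}: the first two columns of a rotation matrix lie in a proper subset of a $5$-sphere, which projects stereographically into $\R^5$. The remaining cases are $m=3$ and $m=4$.

\subsection{Linear codes}

For $q=(q_0,q_1,q_2,q_3)$ put $z_1:=q_0+iq_3$ and $z_2:=q_1+iq_2$, and write $[q]=[z_1,z_2]$. The squares of these numbers are linear in the rotation matrix $R$:
\[
2z_1^2=(R_{11}+R_{22})+i(R_{21}-R_{12}),\qquad
2z_2^2=(R_{11}-R_{22})+i(R_{21}+R_{12}).
\]
Define
\[
\xi_4:=(z_1^2,\,z_2^2)\in\mathbb{C}^2,\qquad
\xi_3:=(z_1^2,\,q_1^2-q_2^2)\in\mathbb{C}\times\R .
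\]
Up to normalisation, $\xi_4$ is the familiar double cover of $S^3$ branched over the Hopf link. The code $\xi_3$ drops its last real coordinate. As designed functions we take
\[
\phi_4(a,b):=\begin{cases}
[\sqrt{a/|a|},\,0] & |a|\ge|b|,\\
[0,\,\sqrt{b/|b|}] & |a|<|b|,
\end{cases}
\qquad
\phi_3(a,b):=\begin{cases}
[\sqrt{a/|a|},\,0] & |a|\ge\frac13,\\
[0,1] & |a|<\frac13,\ b\ge0,\\
[0,i] & |a|<\frac13,\ b<0,
\end{cases}
\]
with $\phi_4(0,0)$ arbitrary. Both choices of a square root give the same rotation.

\begin{lem}\label{lem:linear}
For $m=3,4$, the encoder $\phi_m\circ\xi_m$ has error at most $\theta_m$ everywhere.
\end{lem}
\begin{proof}
We compute the absolute inner product of $q$ with the output. For $m=4$ it is $\max(|z_1|,|z_2|)\ge1/\sqrt2$. For $m=3$ it is $|z_1|\ge1/\sqrt3$ in the first case. In the other two cases $q_1^2+q_2^2>2/3$, and it is $\max(|q_1|,|q_2|)>1/\sqrt3$.
\end{proof}

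\subsection{Codes that are exact on most of the data}

The linear codes are inaccurate at most points. At the other extreme, \citet{kvalheim} construct Auto-Encoders that are accurate outside a set of small measure. The two kinds of guarantee can be had together.

\begin{lem}\label{lem:exact}
Part (c) of Theorem \ref{thm:main} holds.
\end{lem}
\begin{proof}
For $m=4$ take $\xi:=(2+q_0q_1)\,\xi_4$. A code $(a,b)$ satisfies $|a|+|b|=2+q_0q_1$, so it determines both $q_0q_1$ and the pair of rotations $[z_1,\pm z_2]$. Hence it determines $[q]$ unless $q_0q_1=0$, which is a null set. Let $\phi$ return the preimage when there is exactly one, and agree with $\phi_4$ otherwise. Since $\phi_4$ is invariant under positive scaling, the error is at most $\theta_4$.

For $m=3$, the image of $\xi_3$ lies in the compact convex set $C:=\{|a|+|b|\le1\}$. For almost every $p$, the code $(a,b)=\xi_3(p)$ has $|a|\neq1/3$ and $b\ne0$, and then the error at $p$ is less than $\theta_3$. For such $p$, let $U$ be the product of a small open disc around $a$ and the component of $\R\setminus\{0\}$ containing $b$. On $U$ the function $\phi_3$ is continuous and independent of its second argument. So if the disc is small enough, all small closed balls $B$ centred at $p$ satisfy
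\[
\xi_3(B)\subseteq U,\qquad \operatorname{diam}B<\theta_3,\qquad d(p',\phi_3(y))<\theta_3\quad\text{for all }p'\in B,\ y\in U .
\]
By Vitali's covering theorem there are finitely many disjoint such balls $B_j$, with centres $p_j$ and sets $U_j$, and smaller concentric closed balls $B_j'$ that cover $\M$ up to measure less than $\varepsilon$.

Each $U_j$ is open, convex and unbounded. Choose points $y_j\in U_j\setminus C$ generically, so that $y_j$ lies on no segment $[\xi_3(p_k),y_k]$ with $k\ne j$. Choose disjoint closed balls $D_j\subseteq U_j\setminus C$ around the $y_j$, with $D_j$ missing those segments, and homeomorphisms $\chi_j:B_j\to D_j$. Let $\lambda_j:B_j\to[0,3]$ be continuous, with value $0$ on $\partial B_j$ and $3$ on $B_j'$. For $p\in B_j$, let $\xi(p)$ be the position at time $\lambda_j(p)$ of the polygonal path that visits
\[
\xi_3(p),\quad \xi_3(p_j),\quad y_j,\quad \chi_j(p)
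\]
at times $0,1,2,3$. Put $\xi:=\xi_3$ outside the balls $B_j$. Put $\phi:=\chi_j^{-1}$ on $D_j$ and $\phi:=\phi_3$ elsewhere.

Then $\xi$ is continuous, the error vanishes on each $B_j'$, and nothing has changed outside the $B_j$. A point of $B_j$ has its code in $U_j$ and in no $D_k$ with $k\neq j$. This code is either sent back into $B_j$ or handled by $\phi_3$. In both cases the error is less than $\theta_3$.
\end{proof}

\section{Constraints on an arbitrary encoder}\label{sec:constraints}

We now prove part (a) of Theorem \ref{thm:main}. Homology and cohomology have coefficients in $\F$, and $\delta$ is the coboundary. The class $x\in H^1(\M)$ of the double cover $S^3\to\M$ satisfies $x^3\ne0$. We write $\st\tau$ for the open star of a simplex $\tau$, which is the intersection of the open stars of its vertices.

\subsection{Discretising the encoder}

Although $\phi$ is arbitrary, finitely many of its values are enough.

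\begin{lem}\label{lem:discrete}
Let $0\le\rho<1$, and suppose that an encoder with $m$ outputs has error less than $2\arccos\rho$ at every point. Then there are triangulations $L$ of $\M$ and $K$ of $S^m$, a null-homotopic simplicial map $f:L\to K$, and a unit vector $c_v\in\R^4$ for each vertex $v$ of $K$, such that
\begin{equation}\label{eq:close}
|\ip{q}{c_v}|>\rho\qquad\text{whenever } f([q])\in\st v .
\end{equation}
\end{lem}
\begin{proof}
Regard $\xi$ as a null-homotopic map to $S^m=\R^m\cup\{\infty\}$, and choose $\phi(\infty)$ arbitrarily. For $y\in S^m$ write $\phi(y)=[c]$. The compact set $\xi(\{[q]:|\ip qc|\le\rho\})$ misses $y$, so its complement $O_y$ is an open neighbourhood of $y$. Take $K$ so fine that each $\st v$ lies in some $O_y$, and let $c_v$ be the corresponding vector. Then \eqref{eq:close} holds for $\xi$. Let $f$ be a simplicial approximation of $\xi$, so that $\xi(\st\ell)\subseteq\st f(\ell)$ for each vertex $\ell$ of $L$. It is homotopic to $\xi$, and $f^{-1}(\st v)=\bigcup_{f(\ell)=v}\st\ell\subseteq\xi^{-1}(\st v)$.
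\end{proof}

For $p=[q]$ with $f(p)\in\st u\cap\st v$, define $s_{uv}(p)\in\F$ to be $1$ if $\ip q{c_u}\ip q{c_v}<0$, and $0$ otherwise. By \eqref{eq:close} this function is locally constant.

\begin{lem}\label{lem:cube}
Let $f$, $K$ and $s$ be as above, with $m\le3$. For any total order on the vertices of $K$,
\begin{equation}\label{eq:cube}
\sum_{\sigma}\ \sum_{p\in f^{-1}(\hat\sigma)} s_{v_0v_1}(p)\,s_{v_1v_2}(p)\,s_{v_2v_3}(p)=1\quad\text{in }\F .
\end{equation}
Here $\sigma$ runs over the tetrahedra of $K$, with vertices $v_0<v_1<v_2<v_3$ and barycentre $\hat\sigma$.
\end{lem}
\begin{proof}
For a vertex $\ell$ of $L$, the condition $\ip q{c_{f(\ell)}}>0$ selects a section of $S^3\to\M$ over $\st\ell$. The transition cocycle of these sections represents $x$. Its value on an edge $\ell\ell'$ is the constant value of $s_{f(\ell)f(\ell')}$ on the star of that edge. Order the vertices of $L$ so that $f$ is weakly increasing, and evaluate the cup cube of this cocycle on $[\M]$. The result is $1$. A tetrahedron collapsed by $f$ has two consecutive vertices with the same image, and contributes $0$. The other tetrahedra give the terms of \eqref{eq:cube}.
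\end{proof}

For $m\le2$ the sum is empty, which is a contradiction even for $\rho=0$. This proves (a) for $m\le2$, by a form of the usual Lusternik--Schnirelmann argument.

\subsection{Four outputs}

The next lemma is the classical obstruction to embedding $\R P^3$ in $\R^4$, which goes back to \citet{hopf40}. We need it for open sets, and include the proof.

\begin{lem}\label{lem:hopf}
If $U\subseteq S^4$ is open, then $y^3=0$ for all $y\in H^1(U)$. Consequently, no composition of continuous maps $\M\to U\to\M$ is homotopic to the identity.
\end{lem}
\begin{proof}
Every class in $H_3(U)$ is carried by a compact smooth $4$-manifold $V\subseteq U$. Since $H_3(S^4)=0$, the Mayer--Vietoris sequence shows that $H_3(\partial V)\to H_3(V)$ is onto. It is thus enough to evaluate $y^3$ on a component $Y$ of $\partial V$. Such a component is orientable and divides $S^4$ into two sides. Since $H^2(S^4)=0$, we have $y|_Y=a+b$, where $a$ extends over one side and $b$ over the other. As $Y$ bounds both sides, $a^3=b^3=0$. By Wu's formula, $a^2b+ab^2=\mathrm{Sq}^1(ab)=w_1(Y)\,ab=0$. So $y^3$ vanishes on $Y$. The last claim follows from $x^3\ne0$.
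\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a) for $m=4$]
Suppose that the claim fails, and apply Lemma \ref{lem:discrete} with $\rho=1/\sqrt2$. We average the vectors $c_v$ as in \citet{markley}. For $y\in S^4$ with barycentric coordinates $y_v$, let $A(y):=\sum_v y_v\,c_vc_v^\top$. This matrix is positive semidefinite with trace $1$. Let $U$ be the open set where its largest eigenvalue exceeds $1/2$. On $U$ the other eigenvalues are less than $1/2$, so the top eigenline defines a continuous map $G:U\to\M$.

By \eqref{eq:close} we have $q^\top A(f([q]))\,q>1/2$ for all unit $q$. Hence $f([q])\in U$, and $q$ is not orthogonal to $G(f([q]))$. Each point $p$ is therefore joined to $G(f(p))$ by a unique shortest geodesic. So $G\circ f$ is homotopic to the identity, contradicting Lemma \ref{lem:hopf}.
\end{proof}

In the setting of \citet{kvalheim}, the decoder is continuous and takes values in the ambient space. Combining Lemma \ref{lem:hopf} with their reach argument shows that in this setting a fourth output gains nothing.

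\begin{cor}
For both $m=3$ and $m=4$, the minimum of $\max_{R\in SO(3)}\|D(\xi(R))-R\|_F$ over continuous $\xi:SO(3)\to\R^m$ and $D:\R^m\to\R^{3\times3}$ is $\sqrt2$.
\end{cor}
\begin{proof}
Keeping one column of $R$ and replacing the others by zero gives $\sqrt2$. For the lower bound take $m=4$. The matrices of $[q]$ and $[q']$ have squared distance $8(1-\ip q{q'}^2)$. So $[q]\mapsto qq^\top$ extends to an affine map from $\R^{3\times3}$ to the symmetric $4\times4$ matrices that halves distances. Let $A(y)$ be the image of $D(y)$. A symmetric matrix with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ has squared distance at least $(\lambda_1-1)^2+\lambda_2^2$ from $qq^\top$, and this is at least $1/2$ if $\lambda_1=\lambda_2$. If all errors were below $\sqrt2$, the top eigenvalue would thus be simple along each segment from $qq^\top$ to $A(\xi([q]))$. The top eigenlines would give a homotopy from the identity to a map that factors through the open set where $A(y)$ has a simple top eigenvalue. Lemma \ref{lem:hopf} excludes this.
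\end{proof}

\subsection{Three outputs: geometric conditions}

For the rest of this section we suppose that (a) fails for $m=3$. Lemma \ref{lem:discrete} then applies with $\rho=1/\sqrt3$. The map $f:\M\to S^3$ has degree $0$.

Define a $1$-cochain $e$ on $K$ by $e(uv):=1$ if $\ip{c_u}{c_v}<0$, and $e(uv):=0$ otherwise. For a simplex $\tau$ of $K$ and a point $p\in f^{-1}(\st\tau)$, the \emph{pattern} of $p$ is the set of edges $uv$ of $\tau$ with
\[
s_{uv}(p)\neq e(uv).
\]
Informally, these are the edges for which the path from $[c_u]$ to $[c_v]$ through $p$ goes the long way around $\M$. The \emph{patterns over $\tau$} are the sets that occur in this way. One of them may be empty. On a triangle $uvw$ we have $s_{uv}+s_{vw}+s_{uw}=0$, and so
\begin{equation}\label{eq:parity}
\text{the number of edges of a pattern in a triangle $\Delta\subseteq\tau$ is congruent to $\delta e(\Delta)$ mod $2$.}
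\end{equation}

The value of $\rho$ enters only through the following lemma.

\begin{lem}\label{lem:geometry}
(i) Distinct patterns over a simplex have no edge in common.
(ii) The three pairs of opposite edges of a tetrahedron are not all patterns over it.
\end{lem}
\begin{proof}
(i) Suppose that $[q]$ and $[q']$ have distinct patterns over $\tau$, both containing $uv$. Choose the signs of $q$ and $q'$ so that both have positive inner product with $c_u$. Put $c:=c_v$ if $e(uv)=1$, and $c:=-c_v$ otherwise. Then $\ip{c_u}{c}\le0$, and both $q$ and $q'$ have positive inner product with $c$. As the patterns differ, $\ip q{c_w}$ and $\ip{q'}{c_w}$ have opposite signs for some vertex $w$ of $\tau$. By \eqref{eq:close}, each of the two vectors $c_u+c\pm c_w$ then has inner product greater than $3\rho=\sqrt3$ with $q$ or with $q'$. So both have squared norm greater than $3$. But the mean of their squared norms is $\|c_u+c\|^2+1\le3$.

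(ii) Suppose that $[q^1],[q^2],[q^3]$ have these three patterns. Let $\eta^j\in\{\pm1\}^4$ list the signs of $\ip{q^j}{c_v}$ at the four vertices. For $j\ne k$, the two patterns differ on $uv$ exactly when $\eta^j_u\eta^k_u\ne\eta^j_v\eta^k_v$. They differ on four edges, so the products $\eta^j_v\eta^k_v$ take each sign twice. The vectors $\eta^j$ are therefore orthogonal. Applying \eqref{eq:close}, and then Bessel's inequality in each coordinate, we get
\[
16=3\,(4\rho)^2<\sum_{j=1}^3\Big\|\sum_v\eta^j_vc_v\Big\|^2\le4\sum_v\|c_v\|^2=16,
\]
a contradiction.
\end{proof}

\begin{cor}\label{cor:three}
There are at most three patterns over any tetrahedron.
\end{cor}
\begin{proof}
If $\delta e=1$ on some face, each pattern contains one of the three edges of that face, by \eqref{eq:parity}, and we apply (i). Otherwise each pattern is a cocycle on the tetrahedron. It is then a \emph{cut}, that is, the set of edges between some set of vertices and its complement. Any two non-empty cuts of a tetrahedron share an edge, so there are at most two patterns.
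\end{proof}

\subsection{Three outputs: topological conditions}

We will show that condition (i) of Lemma \ref{lem:geometry} forces a violation of condition (ii). As in \citet{gromov} and \citet{akv}, we treat the fibres of $f$ as a family of $0$-cycles. Here we need their integer multiplicities.

The pattern over $\tau$ is locally constant on $f^{-1}(\st\tau)$. The points with a given pattern thus form an oriented $3$-manifold, which $f$ maps properly to the connected oriented $3$-manifold $\st\tau$. We call the degree of this map the \emph{weight} of the pattern. It can be computed by counting preimages of $\hat\sigma$ with signs, for any tetrahedron $\sigma\supseteq\tau$. For an edge $uv$, let $N(uv)\in\mathbb{Z}$ be the weight of the pattern $\{uv\}$ over $uv$, or $0$ if this pattern does not occur. Counting over a common barycentre and using Lemma \ref{lem:geometry}(i), we find:
\begin{enumerate}
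\item[(W1)] The weights of the patterns over $\tau$ sum to $\deg f=0$.
\item[(W2)] For each edge $uv$ of $\tau$, the number $N(uv)$ is the weight of the unique pattern over $\tau$ that contains $uv$, or $0$ if there is none.
\end{enumerate}
The binary digits $N_j:=\lfloor N/2^j\rfloor \bmod 2$ are $1$-cochains on $K$ with values in $\F$.

\begin{lem}\label{lem:digits}
Let $\Delta$ be a triangle of $K$.
\begin{enumerate}
\item[(i)] If $\delta e(\Delta)=0$, the values of $N$ on its edges are $n,n,0$ in some order, for an integer $n$. If $\delta e(\Delta)=1$, they sum to $0$.
\item[(ii)] If $2^j$ divides all three values, then $\delta N_j(\Delta)=0$. If in addition $N_j$ is non-zero on some edge of $\Delta$, then $\delta N_{j+1}(\Delta)=\delta e(\Delta)$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) If $\delta e(\Delta)=0$, a non-empty pattern over $\Delta$ has two edges. There is at most one such pattern, and (W2) gives the claim. If $\delta e(\Delta)=1$, each pattern has one or three edges. A pattern with three edges is the only pattern, so its weight is $0$. Otherwise all patterns are single edges, and we apply (W1) and (W2).

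(ii) For the values $n,n,0$, every digit has coboundary $0=\delta e(\Delta)$. In the other case, write the values as $2^jn_1,2^jn_2,2^jn_3$ with $n_1+n_2+n_3=0$. An even number of the $n_i$ are odd, so $\delta N_j(\Delta)=0$. If two are odd, then $\sum_i\lfloor n_i/2\rfloor=-1$, so $\delta N_{j+1}(\Delta)=1=\delta e(\Delta)$.
\end{proof}

In particular $N_0$ is a cocycle. Since $H^1(S^3)=0$, we can colour the vertices of $K$ white and black so that $N$ is odd exactly on the edges with ends of different colours. A simplex is \emph{mixed} if it has vertices of both colours. A tetrahedron has \emph{type $k$} if it has $k$ white vertices.

\begin{lem}\label{lem:odd}
Over a tetrahedron that is not mixed, all weights are even. Over a mixed tetrahedron, exactly two patterns have odd weight, and their disjoint union is the set of its mixed edges.
\end{lem}
\begin{proof}
By (W2), the union of the patterns of odd weight is the set of mixed edges. Their number is even by (W1), so it is $0$ or $2$ by Corollary \ref{cor:three}. At most one pattern is empty, so the number is $2$ exactly when there is a mixed edge.
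\end{proof}

Let $\Sigma\subseteq S^3$ be the set where the white barycentric coordinates sum to $1/2$. It is a closed surface, possibly disconnected, and it is orientable because it is embedded in $S^3$. It meets each mixed simplex in the product of its white face and its black face. This gives projections from $\Sigma$ to the white and to the black subcomplex of $K$. For a $1$-cochain $\alpha$ on $K$, let $\alpha^\circ$ and $\alpha^\bullet$ be its pullbacks under these projections.

To compute with them, order the vertices of $K$ with the white ones first, and give $\Sigma$ the product triangulation. Its vertices are the pairs $(u,v)$ of a white and a black vertex spanning an edge, and its simplices are the chains for the product order within a mixed simplex. Both projections are then simplicial and order preserving. For $1$-cochains on $\Sigma$, a dot denotes the cup product evaluated on $[\Sigma]$.

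A tetrahedron of type $1$ or $3$ contains one triangle of $\Sigma$. A tetrahedron of type $2$ contains two, both running from $(v_0,v_2)$ to $(v_1,v_3)$, one through $(v_1,v_2)$ and one through $(v_0,v_3)$. Therefore
\begin{equation}\label{eq:products}
\begin{gathered}
\alpha^\circ\cdot\beta^\circ=\sum_{\text{type }3}\alpha(v_0v_1)\beta(v_1v_2),\qquad
\alpha^\bullet\cdot\beta^\bullet=\sum_{\text{type }1}\alpha(v_1v_2)\beta(v_2v_3),\\
\alpha^\circ\cdot\beta^\bullet=\sum_{\text{type }2}\alpha(v_0v_1)\beta(v_2v_3).
\end{gathered}
\end{equation}

The only triangles of $K$ in the images of the projections are the one-coloured faces of mixed tetrahedra. We call these \emph{border triangles}. A pattern of odd weight over the tetrahedron has no edge in such a face. By \eqref{eq:parity} and Lemma \ref{lem:digits}(i),
\begin{equation}\label{eq:border}
\text{on a border triangle, $\delta e=0$ and the values of $N$ have the form $n,n,0$.}
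\end{equation}
So $e^\circ,e^\bullet,N_j^\circ,N_j^\bullet$ are all cocycles on $\Sigma$. On cocycles the dot product depends only on cohomology classes and is symmetric. Since $\Sigma$ is orientable, the product of any class with itself is $0$.

\begin{lem}\label{lem:one}
$e^\circ\cdot e^\bullet=1$.
\end{lem}
\begin{proof}
Group the points $p$ in \eqref{eq:cube} by their pattern over $\sigma$. The summand depends only on the pattern, and the size of each group is congruent to its weight mod $2$. By Lemma \ref{lem:odd}, only mixed tetrahedra contribute, each through two patterns. In a mixed tetrahedron exactly one of the edges $v_0v_1,v_1v_2,v_2v_3$ is mixed. On that edge the two patterns give different values of $s$, and on the other two edges both give $s=e$. The contribution is thus the product of the values of $e$ on those two edges. By \eqref{eq:products}, equation \eqref{eq:cube} now reads
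\[
e^\circ\cdot e^\circ+e^\circ\cdot e^\bullet+e^\bullet\cdot e^\bullet=1,
\]
and the two squares vanish.
\end{proof}

\begin{lem}\label{lem:zero}
$e^\circ\cdot N_1^\circ=0$ and $e^\bullet\cdot N_1^\bullet=0$.
\end{lem}
\begin{proof}
The two claims have the same proof, so we treat the first. On the white subcomplex $N$ is even, so $N_1$ is a cocycle there by Lemma \ref{lem:digits}(ii). We claim that $(e+N_2)\smile N_1$ is also a cocycle there. Its coboundary is $\delta(e+N_2)\smile N_1$, which vanishes on any white tetrahedron where $N_1$ is identically zero. On any other white tetrahedron $N_1$ is a non-empty cut, and so meets at least three of the four faces. By Lemma \ref{lem:digits}(ii) with $j=1$, the cochain $\delta(e+N_2)$ vanishes on these faces. Since $\delta\delta=0$, it vanishes on all four. This proves the claim.

The white projection sends $[\Sigma]$ to the sum of the white faces of the tetrahedra of type $3$. Every white triangle lies in exactly two tetrahedra, each of type $3$ or $4$. So this sum is the boundary of the sum of all white tetrahedra, and the cocycle just found vanishes on it. That is,
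\[
e^\circ\cdot N_1^\circ=N_2^\circ\cdot N_1^\circ .
\]

Let $\beta$ be the cochain $uv\mapsto N_2(uv)N_1(uv)$. By \eqref{eq:border}, $\beta^\circ$ is a cocycle. Also by \eqref{eq:border}, the values of $N$ on two edges of a border triangle are equal unless one of them is $0$. Hence $N_2\smile N_1=\beta\smile\beta$ on border triangles, and $N_2^\circ\cdot N_1^\circ=\beta^\circ\cdot\beta^\circ=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a) for $m=3$]
Put $r:=e+N_1$. By Lemma \ref{lem:digits}(ii) with $j=0$, we have $\delta r=0$ on every mixed triangle. For an edge of $\Sigma$ from $(u,v)$ to $(u',v')$, the triangles $uu'v$ and $u'vv'$ give
\[
r(uu')+r(vv')=r(uv)+r(u'v'),
\]
where $r$ is read as $0$ on a degenerate edge. So $r^\circ+r^\bullet$ is the coboundary of the function $(u,v)\mapsto r(uv)$. In other words, $e^\circ+N_1^\bullet$ and $e^\bullet+N_1^\circ$ are cohomologous. Their product is therefore zero:
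\[
0=e^\circ\cdot e^\bullet+e^\circ\cdot N_1^\circ+e^\bullet\cdot N_1^\bullet+N_1^\circ\cdot N_1^\bullet .
\]
Lemmas \ref{lem:one} and \ref{lem:zero} give $N_1^\circ\cdot N_1^\bullet=1$. By \eqref{eq:products}, there is a tetrahedron $\sigma$ of type $2$ with $N\ne0$ on both its white edge $v_0v_1$ and its black edge $v_2v_3$.

By (W2), each of these two edges belongs to a pattern over $\sigma$ of even weight. Such a pattern has no mixed edge, by Lemma \ref{lem:odd} and disjointness. Every face of $\sigma$ consists of two mixed edges and one of $v_0v_1,v_2v_3$. So \eqref{eq:parity} gives $\delta e=1$ on all four faces, and every pattern over $\sigma$ has an odd number of edges in every face.

It follows that the pattern containing $v_0v_1$ is $\{v_0v_1,v_2v_3\}$. It also follows that each of the two patterns of odd weight contains exactly one of the two mixed edges of each face. These patterns are therefore $\{v_0v_2,v_1v_3\}$ and $\{v_0v_3,v_1v_2\}$. This contradicts Lemma \ref{lem:geometry}(ii), and completes the proof of Theorem \ref{thm:main}.
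\end{proof}

\section{Application to four architectures}

The candidates examined by \citet{dehaan} have the form $h\circ g\circ\xi$, where $g$ normalises blocks of the network output to give a point of a space $\Z$, and $h:\Z\to\M$. We assume that no zero vector is normalised on the data. Then $g\circ\xi$ can be any continuous map $\M\to\Z$.

For the first three candidates, every continuous $h$ leads to an error of $180^\circ$, as \citet{xiang} showed for the standard quaternion map. Indeed, $\pi_1(\Z)$ is torsion free, so the encoder is trivial on $\pi_1(\M)$, while a continuous encoder with all errors below $\pi$ is homotopic to the identity. Theorem \ref{thm:main} gives the optimal error when $h$ may be replaced by any function.

\paragraph{Exponential map:} $\Z=\R^3$. The optimal error is $\arccos(-1/3)$, directly by the theorem.

\paragraph{Quaternions:} $\Z=S^3$. The optimal error is $90^\circ$. The lower bound holds because $S^3\subseteq\R^4$. It is attained by $\xi_4/\|\xi_4\|$ followed by $\phi_4$. Thus adding a single point at infinity to $\R^3$ lowers the optimal error by more than $19^\circ$.

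\paragraph{Axis-Angle:} $\Z=S^2\times S^1$. The optimal error is $\arccos(-1/3)$. Since $\pi_1(\M)$ is finite, every map $\M\to\Z$ lifts to $S^2\times\R\cong\R^3\setminus\{0\}$, which gives the lower bound. It is attained because $\R^3$ embeds in $\Z$. The network here has five outputs, but after normalisation they are worth only three.

\paragraph{Basis:} $\Z=S^2\times S^2$. The optimal error is $0$, as was already known, because the first two columns embed $\M$ in $\Z$.

\section{Conclusions and future work}

For $SO(3)$, violating the embedding condition on a homeomorphic encoder has an exact price: $90^\circ$ with four outputs, $\arccos(-1/3)$ with three, and $180^\circ$ with fewer. No choice of network or designed function lowers it. With three or four outputs the errors can nevertheless be confined to a set of arbitrarily small measure, so a small average loss says little about the worst case.

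Our bounds concern what an encoder can represent, and we make no claim about how easily the optimal ones can be trained. It would be interesting to find the corresponding constants for $SO(n)$, and for the quotients of $SO(3)$ that describe symmetric objects. Lemma \ref{lem:geometry} holds for unit vectors in any dimension, but the parity argument uses a surface in $S^3$, and higher projective spaces would need a replacement for it.

\end{document}
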